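\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\Large On isometries of the moment generating function norms\\ in exponential type Orlicz spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The centered random variables in the Orlicz space generated by $\exp(|x|^p)-1$ ($1\le p<\infty$) carry a norm $\tau_{\varphi_p}$ defined by a bound on the moment generating function; for $p=2$ it is the classical sub-gaussian norm. We show that in dimension at least two this norm determines the probability space up to an isomorphism of measure algebras. More precisely, every surjective linear isometry between two such normed spaces is, up to one sign, induced by a measure-preserving isomorphism. The probability spaces may have atoms or be finite. The proof uses the Ax--Schanuel theorem.
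\end{abstract}

\section{Introduction}

Sub-exponential and sub-gaussian random variables form the cases $p=1$ and $p=2$ of the scale of Orlicz spaces $L_{\psi_p}$, where $\psi_p(x)=\exp(|x|^p)-1$ and $1\le p<\infty$. The usual norm on $L_{\psi_p}$ is the Luxemburg norm
$$
\|X\|_{\psi_p}=\inf\{K>0:\ \E\exp(|X/K|^p)\le 2\}.
$$
Concentration inequalities, however, are proved by estimating moment generating functions, and this leads to a different norm on the subspace $L^0_{\psi_p}$ of centered variables. For $p=2$ it goes back to Kahane \cite{Kahane} and is studied in Buldygin and Kozachenko \cite{BK}; its square is also called the optimal variance proxy. The version for all $p$ is due to Zajkowski \cite{Zaj}. For $1\le q<\infty$ put
$$
\varphi_q(x)=\begin{cases} x^2/2, & |x|\le 1,\\ |x|^q/q-1/q+1/2, & |x|>1,\end{cases}
$$
let $\varphi_\infty(x)$ be $x^2/2$ for $|x|\le1$ and $\infty$ otherwise, and define
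$$
\tau_{\varphi_p}(X)=\inf\{K>0:\ \E\exp(tX)\le\exp\varphi_q(Kt)\ \text{for all } t\in\R\}\qquad(1/p+1/q=1).
$$
By \cite[Thm.~2.7]{Zaj}, the norms $\tau_{\varphi_p}$ and $\|\cdot\|_{\psi_p}$ are equivalent on $L^0_{\psi_p}$. For $p=2$ the best constants were found by Leskel\"a and Zhukov \cite{LZ}.

Equivalence says nothing about the exact shape of the unit ball. We ask which linear maps preserve $\tau_{\varphi_p}$, and whether the abstract normed space $(L^0_{\psi_p},\tau_{\varphi_p})$ remembers the probability space on which it is built.

For lattice norms such questions have a long history. After the work of Banach and Lamperti \cite{Lam} on $L_p$, Lumer \cite{Lum} described the isometries of complex reflexive Orlicz spaces over atomless measures, and Tam \cite{Tam} studied the discrete complex case. Kalton and Randrianantoanina \cite{KR} proved that the surjective isometries of a real rearrangement-invariant space on $[0,1]$ other than $L_2$ are weighted composition operators. Guo and Huang \cite{GH} recently obtained this for order-continuous, non-Hilbertian rearrangement-invariant norms over atomless localizable semifinite measures. These results use the lattice structure, in particular the fact that multiplication by a function with values $\pm1$ is an isometry. Such multiplications do not even act on $L^0_{\psi_p}$. As far as we know, the isometries of $\tau_{\varphi_p}$ have not been described, even for $p=2$ and the unit interval.

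The answer is given in the main Theorem \ref{main}. If the probability space splits into three events of positive probability, then every surjective linear isometry between two spaces $(L^0_{\psi_p},\tau_{\varphi_p})$, with possibly different finite exponents, is plus or minus the operator induced by a measure-preserving isomorphism of measure algebras. There is no other assumption on the probability spaces. The same holds for all subspaces that contain the centered simple variables. Example \ref{ex} shows that the statement fails for two atoms, for $p=\infty$, and (at $p=2$) without surjectivity.

The proof works in one plane of three-valued variables at a time. There an isometry produces an identity between exponentials along an analytic arc. The particular form of $\varphi_q$ makes the equation of this arc algebraic in the values of a variable and their exponentials, so that the theorem of Ax \cite{Ax} applies. Two ingredients have precedents. Tangency of the moment generating function to its majorant is the standard way of computing variance proxies (see Arbel et al.\ \cite{AMN}). Evaluating an isometry and its inverse adjoint pointwise on a finite-dimensional space of step functions is a device from \cite[Sec.~6]{KR}.

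\section{Isometries of $L^0_{\psi_p}$-spaces}

We begin with the norming functionals of our norm. Fix $1\le p<\infty$ and write $\tau=\tau_{\varphi_p}$, $\varphi=\varphi_q$ and $\Lambda(X)=\log\E e^X$. Let $I=\{t\ne0:\varphi(t)<\infty\}$. Then $\tau(X)\le1$ if and only if $\Lambda(tX)\le\varphi(t)$ for all $t\in I$. Let $\X_0$ be the space of centered simple variables, and let $\X$ be any linear space with $\X_0\subset\X\subset L^0_{\psi_p}$, normed by $\tau$. Three elementary facts will be used.

\begin{itemize}
\item[(F1)] $\|X\|_2\le\tau(X)\le\|X\|_\infty$. The first inequality follows by expanding at $t=0$. For the second, $\E e^{tX}\le\cosh t$ if $X$ is centered and $|X|\le1$, and $\log\cosh\le\varphi_1\le\varphi$.
\item[(F2)] For every $X\in\X$ there are finite algebras $\mathcal G_k$ such that $X_k=\E(X|\mathcal G_k)\to X$ a.s.\ and in $L_1$. Jensen's inequality gives $\tau(X_k)\le\tau(X)$, and then Fatou's lemma gives $\tau(X_k)\to\tau(X)$.
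\item[(F3)] If $\tau(X)\le1$, then $\E e^{|X|}\le2\sqrt e$. Hence $\E|X|^k\le2\sqrt e\,k!\,\tau(X)^k$ for all $X$, and $\Lambda$ is smooth on a neighborhood in $L^0_{\psi_p}$ of each bounded variable.
\end{itemize}

For $g\in\X_0$ define $J_g\in\X^*$ by $J_g(W)=\E(gW)$, and let $\mathcal N$ be the norm closure of these functionals in $\X^*$. Testing on $\sgn g-\E\sgn g$ and using (F1) we get $\|g\|_1\le2\|J_g\|$. So $J_g\mapsto g$ extends to a bounded linear map $D:\mathcal N\to L_1$. The variable $DJ$ is centered, and $J(W)=\E(W\,DJ)$ for $W\in\X_0$. The map $D$ is \emph{injective}. Indeed, with $W_k$ as in (F2), the convergence $J(W_k)\to J(W)$ holds for $J=J_g$, and it extends to $J\in\mathcal N$ because $\tau(W_k)\le\tau(W)$.

\begin{defn}
Let $X\in\X_0$ and $\tau(X)=1$. A number $t\in I$ is a \emph{contact point} of $X$ if $\Lambda(tX)=\varphi(t)$. In this case we put
$$
u=e^{tX-\varphi(t)},\qquad m=\E(uX),\qquad g=(u-1)/m .
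$$
We call $0$ a contact point if $\E X^2=1$, and then we put $g=X$.
\end{defn}

For a contact point $t\ne0$, convexity of $\Lambda$ gives $tm\ge\varphi(t)>0$. If $|t|\ne1$, tangency gives $m=\varphi'(t)$. Let $a=1/2$, $a=0$ or $a=1/q$ according as $|t|<1$, $|t|=1$ or $|t|>1$. Then $0\le a<1$ and, in all three cases,
\begin{equation}\label{regime}
\varphi(t)=a\,tm+\tfrac12-a,\qquad |t|=(tm)^a .
\end{equation}

\begin{lem}\label{norming}
Let $X\in\X_0$ and $\tau(X)=1$. Then $X$ has a contact point, and for each contact point $\|J_g\|=J_g(X)=1$. If there is only one contact point and it is not $0$, then $\tau$ is Fr\'echet differentiable at $X$ with derivative $J_g$.
\end{lem}

\begin{proof}
For $s\in I$ let $N_s$ be the Minkowski functional of the convex set $\{W:\Lambda(sW)\le\varphi(s)\}$. The functionals $N_s$ are sublinear and $\tau=\sup_sN_s$. The function $s\mapsto N_s(X)$ is continuous on $I$ and tends to $\|X\|_2$ as $s\to0$. When $I$ is unbounded it tends to $0$ at infinity, since $N_s(X)\le|s|\|X\|_\infty/\varphi(s)$. So it attains its supremum on $I\cup\{0\}$, and it does so exactly at the contact points. For the contact point $0$ the claim about $J_g$ follows from (F1).

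Let $t\ne0$ be a contact point. For $(s,W)$ near $(t,X)$, the number $N_s(W)$ is the solution $K$ of $\Lambda(sW/K)=\varphi(s)$. By (F3) and the implicit function theorem it is a $C^1$ function of $(s,W)$; for $p=1$ we use $s^2/2$ on both sides of $s=\pm1$. Its derivative in $W$ at $(t,X)$ is $J_g$. Sublinearity gives $J_g\le N_t\le\tau$, and clearly $J_g(X)=1$.

Suppose that $t$ is the only contact point, and let $\epsilon>0$. There is $\delta>0$ such that
$$
N_s(X+H)\le N_s(X)+J_g(H)+\epsilon\tau(H)\qquad\text{if } |s-t|<\delta,\ \tau(H)<\delta .
$$
For the other $s$ we have $N_s(X+H)\le1-\eta+\tau(H)$ with a fixed $\eta>0$. Thus $0\le\tau(X+H)-1-J_g(H)\le\epsilon\tau(H)$ whenever $\tau(H)$ is small.
\end{proof}

The next lemma requires no boundedness of the variable.

\begin{lem}\label{frechet}
Let $Y\in\X$, $\tau(Y)=1$, and suppose that the norm of $\X$ has a Fr\'echet derivative $J$ at $Y$. Then $J\in\mathcal N$, and either $DJ=Y$ or
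$$
DJ=(e^{sY-\varphi(s)}-1)/m
$$
for some $s\in I$ and $m$ with $sm>0$. In the latter case $m=\varphi'(s)$ if $|s|\ne1$, so that \eqref{regime} holds with $s$ in place of $t$.
\end{lem}

\begin{proof}
Take $Y_k$ as in (F2). Let $s_k$ be a contact point of $Y_k/\tau(Y_k)$, with corresponding $m_k$ and $g_k$. Since $g_k$ is $\mathcal G_k$-measurable, $J_{g_k}(Y)=\tau(Y_k)\to1$. By \v Smulian's lemma \cite[Thm.~I.1.4]{DGZ}, functionals of norm one whose values at a Fr\'echet point of the unit sphere tend to $1$ converge in norm to the derivative. Hence $J\in\mathcal N$ and $g_k\to DJ\ne0$ in $L_1$. We may assume that this convergence also holds a.s.

If $s_k=0$ infinitely often, then $DJ=Y$. Otherwise $\|g_k\|_1\le2/|m_k|$ shows that $(m_k)$ is bounded, and $\varphi(s_k)/|s_k|\le|m_k|$ shows that $(s_k)$ is bounded. Pass to a subsequence with $s_k\to s$ and $m_k\to m$. If $s=0$, then $m_k=s_k$ eventually and $g_k\to Y$ a.s. If $s\ne0$, then $sm\ge\varphi(s)>0$ and we obtain the second formula.
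\end{proof}

We now fix a partition $A_1,A_2,A_3$ of $\Omega$ with $P_i=\PP(A_i)>0$. Functions that are constant on its parts are written as vectors in $\R^3$, and operations on them are coordinatewise. Put
$$
V=\{z\in\R^3:\ \E z=0\},\qquad O=\{z\in V:\ \Lambda(z)=1/2\}.
$$
The set $O$ is a closed, convex, real-analytic curve in the plane $V$.

\begin{defn}
Let $0\le a<1$. An \emph{$a$-arc} is a non-constant real-analytic map $z$ from an open interval $\Theta$ to $V$ such that, with $h=\Lambda(z)$, $w=z-h$ and $u=e^w$,
\begin{equation}\label{arc}
h=a\,\E(uz)+\tfrac12-a\qquad\text{on }\Theta .
\end{equation}
A set $\Sigma\subset V^*\times V^*$ is \emph{balanced} if it is the support of the law of a centered integrable random pair $(y,\ell)$ of linear forms such that, for every $v\in V\setminus\{0\}$, neither $y(v)$ nor $\ell(v)$ vanishes a.s.
\end{defn}

On a balanced set, $y(v)$ and $\ell(v)$ take both signs for each $v\ne0$. In particular, the differences of the forms $y$ span $V^*$. Also, $\ell$ takes at least three distinct non-zero values, since a centered law that spans a plane cannot be carried by $0$ and two other points.

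We work in the field of quotients of real-analytic functions on $\Theta$, and use the following case of the Ax--Schanuel theorem.

\begin{thm}[{Ax \cite[Thm.~3]{Ax}}]\label{ax}
If real-analytic functions $f_1,\dots,f_n$ on $\Theta$ $(n\ge1)$ are linearly independent over $\mathbb Q$ modulo constants, then
$$
\trdeg_{\R}\R(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})\ge n+1 .
$$
\end{thm}

For an $a$-arc put $F=\R(u_1,u_2,u_3)$ and $F_1=F(z_1,z_2)$. Let $\LL$ be the $\mathbb Q$-span of $w_1,w_2,w_3$ and all real constants, and let $n=\dim_{\mathbb Q}\LL/\R$. By \eqref{arc} we have $\LL\subset F_1$. Since $z=w-\E w$ is non-constant, so is $u$, and $n\ge1$.

\begin{lem}\label{indep}
For every $a$-arc the following hold.
\begin{enumerate}
\item $\trdeg_\R F_1=n+1$, and $z_1,z_2$ are algebraically independent over $F$.
\item If $a\ne0$, then $1,w_1,w_2,w_3$ are linearly independent over $\R$, and $u_1,u_2$ are algebraically independent over $\R$.
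\item If $\ell\in V^*\setminus\{0\}$, then $\ell(u-1)$ does not vanish identically.
\end{enumerate}
\end{lem}

\begin{proof}
1. Choose $f_1,\dots,f_n\in\LL$ such that each $w_i$ is an integer combination of them plus a constant. Then each $u_i$ is a positive multiple of a Laurent monomial in the $e^{f_j}$. The relation $\sum P_iu_i=1$ is non-trivial, because positive coefficients cannot cancel and some monomial is non-constant. Hence $\trdeg_\R F\le n-1$. Theorem \ref{ax}, applied to $n$ of the $w_i$, gives $\trdeg_\R F_1\ge n+1$. As $F_1$ has two generators over $F$, both inequalities are equalities and these generators are algebraically independent.

2. Suppose that $\sum\nu_iw_i$ is constant for some real $\nu_i$, and put $\nu=\sum\nu_i$. By \eqref{arc}, $\sum(\nu_i-a\nu P_iu_i)z_i$ is constant. By part 1, the coefficient vector is a multiple of $(P_1,P_2,P_3)$. Summing its coordinates determines the multiple, and we get
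$$
\nu_i-a\nu P_iu_i=(1-a)\nu P_i\qquad(i=1,2,3).
$$
Since $u$ is non-constant, $\nu=0$, and so all $\nu_i$ vanish. Thus $n=3$ and $\trdeg_\R F=2$. Finally, $u_3$ is an affine function of $u_1,u_2$.

3. For $a\ne0$ this follows from part 2. For $a=0$ we have $\E\log u=-1/2$. A strictly concave function takes a given value at most twice on a line, so $u$ cannot stay on a line.
\end{proof}

\begin{lem}\label{ident}
Let $z$ be an $a$-arc and $\Sigma$ a balanced set. Let $\lambda\not\equiv0$ and $c$ be real-analytic functions on $\Theta$, let $\tilde a\in\R$, and put $\tilde h=\tilde a\lambda c\,\E(uz)+\frac12-\tilde a$. Suppose that
\begin{equation}\label{point}
e^{\lambda y(z)-\tilde h}=1+c\,\ell(u-1)\qquad\text{on }\Theta,\text{ for all }(y,\ell)\in\Sigma .
\end{equation}
Then $\lambda$ is constant. Moreover, there is $\mu\in\R$ such that for all $(y,\ell),(y',\ell')\in\Sigma$ and all $z\in O$, with $u=e^{z-1/2}$,
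\begin{equation}\label{cross}
(e^{\lambda y(z)-\mu}-1)\,\ell'(u-1)=(e^{\lambda y'(z)-\mu}-1)\,\ell(u-1).
\end{equation}
\end{lem}

\begin{proof}
Put $w_y=\lambda y(z)-\tilde h$, and let $\tilde\LL$ be the $\mathbb Q$-span of all the $w_y$ and all real constants. Taking differences, we see that the real span of $\tilde\LL$ contains $\lambda z_1$ and $\lambda z_2$, and hence also $\tilde h$. All the functions $w_i$, $w_y$ and their exponentials belong to $F_1(\lambda,c)$. So Theorem \ref{ax} and part 1 of Lemma \ref{indep} give
\begin{equation}\label{count}
\dim_{\mathbb Q}(\LL+\tilde\LL)/\LL\le\trdeg_{F_1}F_1(\lambda,c)\le2 .
\end{equation}

First, $c$ is algebraic over $F$. Otherwise take three pairs $(y_j,\ell_j)\in\Sigma$ with distinct non-zero $\ell_j$. By part 3 of Lemma \ref{indep}, the elements $\ell_j(u-1)$ of $F$ are distinct and non-zero. Hence $e^{w_{y_j}}=1+c\,\ell_j(u-1)$ are pairwise non-proportional polynomials of degree one in $F[c]$, and no non-trivial product of their integer powers lies in $F$. The three $w_{y_j}$ are then independent modulo $\LL$, contrary to \eqref{count}.

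Next, $\lambda$ is algebraic over $F_1$. Otherwise it is transcendental over $F_1(c)$. Every element of $\tilde\LL$ has the form $\lambda f+\gamma$ with $f\in F_1(c)$ and $\gamma\in\R$, so $\LL\cap\tilde\LL=\R$. Now \eqref{count} gives $\dim_{\mathbb Q}\tilde\LL/\R\le1$. This is impossible, because $1,\lambda z_1,\lambda z_2$ are linearly independent over $\R$.

Thus \eqref{count} yields $\tilde\LL\subset\LL$. In particular, each of $\lambda z_1$, $\lambda z_2$, $\tilde h$ has the form
\begin{equation}\label{form}
\eta(z)+\beta h+\gamma\qquad(\eta\in V^*,\ \beta,\gamma\in\R).
\end{equation}
We regard these as polynomials of degree at most one in the independent variables $z_1,z_2$ over $F(c)$, using \eqref{arc} and
$$
\E(uz)=P_1(u_1-u_3)z_1+P_2(u_2-u_3)z_2 .
$$
The identity $z_2(\lambda z_1)=z_1(\lambda z_2)$ shows that $\lambda\in F(c)$. In the representation \eqref{form} of $\lambda z_1$, the coefficient of $z_2$ therefore vanishes. This forces $\beta a=0$, since $u_2-u_3$ is non-constant when $a\ne0$. The coefficient of $z_1$ then shows that $\lambda$ is constant.

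Now write $\tilde h$ in the form \eqref{form}. Comparing the linear parts we get
$$
\eta(v)=(\tilde a\lambda c-\beta a)\,\E((u-1)v)\qquad\text{for all }v\in V .
$$
If $\eta\ne0$, a non-zero $v\in\ker\eta$ contradicts part 3 of Lemma \ref{indep}. Hence $\tilde h=\beta h+\gamma$. Put $\mu=\beta/2+\gamma$.

Eliminating $c$ from \eqref{point}, we see that along the arc \eqref{cross} holds with $\beta h+\gamma$ in place of $\mu$. If $a=0$, the arc lies in $O$, and analytic continuation along $O$ ends the proof.

Let $a\ne0$. Substitute $z=w-\E w$ and $h=-\E w$ in $\lambda y(z)-\beta h-\gamma$. The result is an affine function of $w\in\R^3$. Its coefficients of $w_1,w_2,w_3$ are rational, because $w_y\in\LL$ and by part 2 of Lemma \ref{indep}. Consequently the difference $H$ of the two sides of our identity, viewed on the triangle $\{u>0,\ \E u=1\}$, is a combination of monomials in $u$ with rational exponents. So it is analytic and algebraic over the polynomials in the coordinates $u_1,u_2$. If $H\not\equiv0$, then $\sum_jQ_j(u_1,u_2)H^j=0$ with polynomials $Q_j$ and $Q_0\ne0$. But then $Q_0$ vanishes along the arc, contrary to part 2 of Lemma \ref{indep}. Hence $H\equiv0$, and the restriction to $h=1/2$ is \eqref{cross}.
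\end{proof}

The identity \eqref{cross} can be solved by following the curve $O$ into the complex domain.

\begin{lem}\label{oval}
Let $\Sigma$ be balanced, $\lambda\ne0$ and $\mu\in\R$, and suppose that \eqref{cross} holds on $O$ for all pairs in $\Sigma$. Then for every $(y,\ell)\in\Sigma$ there is $i\in\{1,2,3\}$ such that $\lambda y(z)=2\mu z_i$ for all $z\in V$.
\end{lem}

\begin{proof}
The complex curve $\mathcal C=\{z\in\mathbb C^3:\ \E z=0,\ \E e^z=e^{1/2}\}$ is non-singular. Indeed, at a singular point all $e^{z_i}$ would be equal, so that $\operatorname{Re}z_i=1/2$, contrary to $\E z=0$. Therefore \eqref{cross} holds on the connected component of $\mathcal C$ that contains $O$.

We construct a path in this component. Put $\sigma=P_1+P_2$ and, for $0\le\vartheta<\pi/\sigma$,
$$
x=e^{\mathrm iP_2\vartheta}\,\frac{\sin P_1\vartheta}{\sin\sigma\vartheta},\qquad\text{so that}\qquad 1-x=e^{-\mathrm iP_1\vartheta}\,\frac{\sin P_2\vartheta}{\sin\sigma\vartheta},
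$$
with $x=P_1/\sigma$ at $\vartheta=0$. All logarithms below are principal. The function
$$
f=P_1\log(\sigma x/P_1)+P_2\log(\sigma(1-x)/P_2)
$$
is real. It is non-negative because $\xi^{-1}\sin\xi$ decreases on $(0,\pi)$, and it tends to $\infty$ as $\vartheta\to\pi/\sigma$. Define $r\in(0,P_3)$, continuously in $\vartheta$, by
$$
\sigma\log\frac{1-r}{\sigma}+P_3\log\frac r{P_3}=-\frac12-f ;
$$
the left side increases from $-\infty$ to $0$ on this interval. Set
$$
u=\Big(\frac{(1-r)x}{P_1},\ \frac{(1-r)(1-x)}{P_2},\ \frac r{P_3}\Big),\qquad z=\frac12+\log u .
$$
Then $\E u=1$ and $\E z=0$, so this is a path in $\mathcal C$, and it starts on $O$. As $\vartheta\to\pi/\sigma$ we have $|x|\to\infty$ and $r\to0$. Moreover, $\operatorname{Re}z-P_3^{-1}\log|x|\,v_3$ stays bounded and $(u-1)/x\to d_3$, where
$$
v_3=P_3-\mathbf 1_{A_3},\qquad d_3=(1/P_1,-1/P_2,0).
$$

Let $(y,\ell)\in\Sigma$ and $\ell(d_3)\ne0$. Choose $(y',\ell')\in\Sigma$ with $\lambda y'(v_3)>0$, and divide \eqref{cross} by $x$. The right side is unbounded along the path. So is the left side, and this forces $\lambda y(v_3)>0$. Permuting the indices we obtain
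$$
\ell(d_i)\ne0\ \Longrightarrow\ \lambda y(v_i)>0\qquad(i=1,2,3),
$$
where $v_i=P_i-\mathbf 1_{A_i}$ and $d_i$ spans the line $\{v\in V:v_i=0\}$ of vectors vanishing on $A_i$. Since $v_1+v_2+v_3=0$, for every $(y,\ell)\in\Sigma$ there is $i$ with $\ell(d_i)=0$.

Fix this $i$. On the segment of positive vectors $u=1+\xi d_i$, the concave function $\E\log u$ equals $0$ at $\xi=0$ and tends to $-\infty$ at both ends. So it takes the value $-1/2$ twice. This gives two points $z\in O$ with $z_i=1/2$, at which $u-1$ is a non-zero multiple of $d_i$. Choosing $\ell'$ with $\ell'(d_i)\ne0$ in \eqref{cross}, we get $\lambda y(z)=\mu=2\mu z_i$ at both points. They lie on a line that misses the origin, so they span $V$.
\end{proof}

Consider now a second probability space $(\tilde\Omega,\tilde\PP)$, an exponent $1\le\tilde p<\infty$, and a space $\tilde\X$ with $\tilde\X_0\subset\tilde\X\subset L^0_{\psi_{\tilde p}}(\tilde\Omega)$. Objects attached to them are marked by a tilde.

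\begin{lem}\label{three}
Let $T:\X\to\tilde\X$ be a surjective linear isometry. Then there are a sign $\varepsilon$ and a partition $B_1,B_2,B_3$ of $\tilde\Omega$ with $\tilde\PP(B_i)=P_i$ such that, for all $v\in V$ and $W\in\X$,
$$
Tv=\varepsilon\sum_{i}v_i\mathbf 1_{B_i},\qquad \tilde\E(Tv\cdot TW)=\E(vW).
$$
\end{lem}

\begin{proof}
\emph{Step 1: transferring derivatives.} Call a unit vector $X\in V$ \emph{regular} if it has three distinct values, $\E X^3\ne0$, and $\tau|_V$ is differentiable at $X$. All but countably many unit vectors of $V$ are regular; note that $\E X^3$ is a non-zero cubic form on $V$.

For regular $X$ the number $0$ is not a contact point, since $\E X^2=1$ and $\Lambda(tX)\le t^2/2$ near $0$ would imply $\E X^3=0$. By Lemma \ref{norming} and differentiability on $V$, two contact points $t_1\ne t_2$ would give the same $g\in V$. This is impossible: a non-trivial combination of three real exponentials has at most two real zeros, so $1,e^{t_1X},e^{t_2X}$ are linearly independent. Thus $X$ has a unique contact point $t\ne0$, and $\tau$ is Fr\'echet differentiable at $X$.

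Since $T$ is onto, the norm of $\tilde\X$ has the Fr\'echet derivative $J_g\circ T^{-1}$ at $TX$. By Lemma \ref{frechet} this functional belongs to $\tilde{\mathcal N}$. The vectors $g$ so obtained span $V$, because they norm a dense subset of its unit circle. Hence
$$
Sv=\tilde D(J_v\circ T^{-1})\qquad(v\in V)
$$
defines an injective linear map of $V$ into the centered integrable variables on $\tilde\Omega$. Lemma \ref{frechet} says that for each regular $X$ either
\begin{equation}\label{A}
S(u-1)=m\,TX
\end{equation}
or, for some $s\in\tilde I$ and $\tilde m$ as in that lemma,
\begin{equation}\label{B}
e^{sTX-\tilde\varphi(s)}=1+c\,S(u-1),\qquad c=\tilde m/m .
\end{equation}
Fix versions of $T$ and $S$ on a basis of $V$, and let $\Sigma$ be the support of the law of the pair of random linear forms $y=(v\mapsto Tv)$ and $\ell=(v\mapsto Sv)$. This set is balanced. By continuity, \eqref{B} means that
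\begin{equation}\label{BB}
e^{sy(X)-\tilde\varphi(s)}=1+c\,\ell(u-1)\qquad\text{for all }(y,\ell)\in\Sigma .
\end{equation}

\emph{Step 2: choosing an arc.} We use the following observation. Let $G$ be real-analytic on an open subset of $\R^2$, and suppose that for uncountably many $\theta$ the number $\rho(\theta)$ is a zero of finite order of $G(\theta,\cdot)$. Then $\rho$ agrees with a real-analytic function at uncountably many of these $\theta$. Indeed, the order is the same number $j$ for uncountably many $\theta$, and the set $\{\partial_\rho^{j-1}G=0\ne\partial_\rho^jG\}$ is a countable union of analytic graphs. We also recall that an analytic identity which holds on an uncountable subset of an interval holds on the whole interval.

Let $\xi(\theta)=(\cos\theta)\xi_1+(\sin\theta)\xi_2$, where $\xi_1,\xi_2$ is a basis of $V$. Choose uncountably many $\theta$ for which $X=\xi(\theta)/\tau(\xi(\theta))$ is regular, and the number $a$ and the sign of $t$ do not depend on $\theta$. By \eqref{regime}, the vector $z=tX=\rho\,\xi(\theta)$ satisfies \eqref{arc}. For fixed $\theta$, the expression $h-a\E(uz)$ is analytic in $\rho\in\R$. It tends to $\infty$ with $|\rho|$, since $\E(uz)\le\max_iz_i$ and $h-\max_iz_i$ is bounded. The observation therefore gives an $a$-arc $z$ on an interval $\Theta$ which coincides with $tX$ on an uncountable set $\Theta_0$. We shall shrink $\Theta$ and $\Theta_0$ as needed, always keeping $\Theta_0$ uncountable. We may assume that $z$ has no zeros. Then $t=\pm(\E(uz))^a$, $X=z/t$ and $m=\E(uz)/t$ extend analytically to $\Theta$.

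The alternative \eqref{A} holds for only countably many $\theta\in\Theta_0$. Otherwise $TV=SV$, the map $L=S^{-1}T$ is an automorphism of $V$, and $\det(u-1,Lz)=0$ on $\Theta$. This is a non-trivial linear relation between $z_1$ and $z_2$ over $F$, contrary to Lemma \ref{indep}.

So we may assume that \eqref{BB} holds on $\Theta_0$, with $s$ in a fixed one of the sets $\{-1\}$, $\{1\}$, $(-1,1)$, $(-\infty,-1)$, $(1,\infty)$. Fix $(y,\ell)\in\Sigma$ with $\ell\ne0$. In the last three cases $s$ solves the analytic equation
$$
e^{sy(X)-\tilde\varphi(s)}-1=\tilde\varphi'(s)\,\ell(u-1)/m .
$$
For no $\theta$ is this an identity in $s$. Indeed, when the relevant formula for $\tilde\varphi$ is continued to $|s|\to\infty$, the left side tends to $-1$, while the right side is zero or unbounded. Thus in all five cases we may take $s$ analytic on $\Theta$, with values in the chosen set. By \eqref{BB} and part 3 of Lemma \ref{indep}, we may take $c$ analytic too.

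Put $\lambda=s/t$ and $\tilde h=\tilde\varphi(s)$. On $\Theta_0$ we have $s\tilde m=\lambda c\,\E(uz)$. Hence \eqref{regime} gives, for a fixed $\tilde a$,
\begin{equation}\label{reg2}
\tilde h=\tilde a\lambda c\,\E(uz)+\tfrac12-\tilde a,\qquad |s|=(\lambda c\,\E(uz))^{\tilde a},
\end{equation}
and \eqref{BB} becomes \eqref{point}.

\emph{Step 3: identifying $T$.} By Lemmas \ref{ident} and \ref{oval}, $\lambda$ is constant, and there are a constant $\kappa\ne0$ and a measurable partition $B_1,B_2,B_3$ of $\tilde\Omega$ such that $T=\kappa U$ on $V$, where $Uv=\sum v_i\mathbf 1_{B_i}$. Since $Uv$ is centered for every $v\in V$, we have $\tilde\PP(B_i)=P_i$.

The vectors $u-1$, $\theta\in\Theta_0$, span $V$, so \eqref{B} gives $SV\subset UV$. As $Tv'$ is simple for $v'\in V$, the definition of $S$ yields $\tilde\E(Sv\cdot Tv')=\E(vv')$. Therefore $S=\kappa^{-1}U$, and \eqref{B} reads
$$
e^{\lambda\kappa z-\tilde h}-1=(c/\kappa)(e^{z-h}-1).
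$$
For $\theta\in\Theta_0$ the vector $z$ has three distinct values. The linear independence of exponentials used in Step 1 now gives $\lambda\kappa=1$, $c=\kappa$ and $\tilde h=h$. In particular $\lambda c=1$. Comparing \eqref{arc} with \eqref{reg2} we get $(a-\tilde a)(\E(uz)-1)=0$. By Lemma \ref{indep} the function $\E(uz)$ is non-constant, so $a=\tilde a$. Then $|s|=|t|$, and hence $\kappa=\pm1$.

Finally, $S=T$ on $V$. Since $\tilde D$ is injective, $J_v\circ T^{-1}=J_{Tv}$, which is the second assertion.
\end{proof}

A measure-preserving isomorphism $\Phi$ of measure algebras (events modulo null sets) induces a linear bijection $U_\Phi$ between the spaces of all random variables. It preserves joint laws and satisfies $U_\Phi\mathbf 1_A=\mathbf 1_{\Phi(A)}$. If $p=\tilde p$, then $\pm U_\Phi$ clearly preserve the norm $\tau_{\varphi_p}$. We can now prove the converse.

\begin{thm}\label{main}
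Let $1\le p,\tilde p<\infty$. Let $(\Omega,\PP)$ and $(\tilde\Omega,\tilde\PP)$ be probability spaces, and assume that $\Omega$ splits into three events of positive probability. Let $\X\subset L^0_{\psi_p}(\Omega)$ and $\tilde\X\subset L^0_{\psi_{\tilde p}}(\tilde\Omega)$ be linear subspaces containing all centered simple variables, normed by $\tau_{\varphi_p}$ and $\tau_{\varphi_{\tilde p}}$. If $T:\X\to\tilde\X$ is a surjective linear isometry, then there are a sign $\varepsilon$ and a measure-preserving isomorphism $\Phi$ of the measure algebras such that
$$
TX=\varepsilon\,U_\Phi X\qquad\text{for all }X\in\X .
$$
If $\X$ is infinite-dimensional, then also $p=\tilde p$.
\end{thm}

\begin{proof}
Write $e_A=\mathbf 1_A-\PP(A)$. Every event $A$ with $0<\PP(A)<1$ is a union of parts of some partition into three events of positive probability, so Lemma \ref{three} applies to $e_A$.

We first show that the sign in Lemma \ref{three} does not depend on the partition. If $0<\PP(A)<1/2$, then $\E e_A^3>0$. So the sign $\varepsilon(A)$ of $\tilde\E(Te_A)^3$ equals the sign of every such partition. Take two distinct events $A,A'$ with probabilities in $(0,1/2)$. If they are disjoint or nested, they are unions of parts of one partition, whence $\varepsilon(A)=\varepsilon(A')$. Otherwise we compare both with $A\cap A'$. Every partition has a part of probability at most $1/3$, so all the signs agree. Replacing $T$ by $-T$ if necessary, we assume that they equal $1$.

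Now $Te_A=e_{\Phi(A)}$ for an event $\Phi(A)$, unique up to null sets, with $\tilde\PP(\Phi(A))=\PP(A)$. We also put $\Phi(\emptyset)=\emptyset$ and $\Phi(\Omega)=\tilde\Omega$. By Lemma \ref{three},
\begin{equation}\label{cov}
\tilde\E(e_{\Phi(A)}\,TW)=\E(e_AW)\qquad(W\in\X).
\end{equation}
Taking $W=e_{A'}$ we get $\tilde\PP(\Phi(A)\cap\Phi(A'))=\PP(A\cap A')$. So $\Phi$ preserves inclusion in both directions.

Since $\dim\tilde\X\ge2$, the space $\tilde\Omega$ also splits into three events of positive probability, and Lemma \ref{three} applies to $T^{-1}$. Thus for every event $B$ in $\tilde\Omega$ we have $T^{-1}e_B=\pm e_A$ for some $A$. As $-e_A=e_{\Omega\setminus A}$, the map $\Phi$ is onto. Hence it is a measure-preserving isomorphism. By \eqref{cov}, the centered variables $TW$ and $U_\Phi W$ have the same integral over every event, so they are equal.

If $\X$ is infinite-dimensional, there are events $A$ of arbitrarily small positive probability. We have $\|\mathbf 1_A\|_{\psi_p}=(\log(1+1/\PP(A)))^{-1/p}$. By the equivalence of norms \cite[Thm.~2.7]{Zaj}, $\tau_{\varphi_p}(e_A)$ is therefore of order $(\log(1/\PP(A)))^{-1/p}$ as $\PP(A)\to0$. The same holds for $e_{\Phi(A)}$ with $\tilde p$ in place of $p$, and so $p=\tilde p$.
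\end{proof}

\begin{rem}
The theorem covers the whole space $L^0_{\psi_p}$, the space of centered bounded variables and its closure. By the Mazur--Ulam theorem, linearity may be replaced by the condition $T0=0$. On $[0,1]$ with Lebesgue measure, the surjective isometries of $(L^0_{\psi_p},\tau_{\varphi_p})$ are exactly the maps $X\mapsto\pm X\circ\sigma$, with $\sigma$ an invertible measure-preserving transformation. On finite spaces with at least three atoms, the norm determines the list of masses of the atoms. If these masses are distinct, the only surjective linear isometries of the space onto itself are $X\mapsto\pm X$.
\end{rem}

We close with three situations in which the conclusion fails.

\begin{exa}\label{ex}
(a) If $\Omega$ consists of two atoms, then $L^0_{\psi_p}$ is a line. All such spaces are isometric, whatever the masses are.

(b) For $p=\infty$ the same definition, with $q=1$, gives $\tau_{\varphi_\infty}(X)=\|X\|_\infty$. One inequality is proved as in (F1), and the other follows by letting $t\to\pm\infty$. Take three atoms with $P_3\ge1/2$. Then $|z_3|\le\max(|z_1|,|z_2|)$ for all $z\in V$. So every such space is isometric to the plane with the maximum norm, and the masses cannot be recovered.

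(c) Let $p=2$, and define a map from $L^0_{\psi_2}(\Omega)$ to $L^0_{\psi_2}(\Omega\times\Omega)$, with the product measure, by
$$
TX(\omega_1,\omega_2)=\frac{X(\omega_1)+X(\omega_2)}{\sqrt2}.
$$
The logarithm of the moment generating function of $TX$ is $2\Lambda(tX/\sqrt2)$. Hence $T$ is a linear isometric embedding for $\tau_{\varphi_2}$. It sends two-valued variables to three-valued ones, so it does not preserve laws, even up to sign.
\end{exa}

\end{document}
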